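# Finite Dimensional Realization of Lavrentiev Regularization for Monotone Ill-Posed Equations: Exact Worst-Case Orders of the Discretization Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the order of the smallest worst-case error for a monotone ill-posed equation $F(x)=f$ discretized by an orthogonal projection $P_h$. The projection satisfies the one-sided bound $\|F'(x)(I-P_h)\|\le\varepsilon$ used by George and Pareth (2012). The operator is defined on the whole Hilbert space, has a bounded derivative and satisfies a range invariance condition. The source function is operator monotone, and the lower bounds require $\operatorname{rank}P_h\ge\ln(1/\varepsilon)$.

For a Hölder source condition with exponent $1/2<p\le1$ and an initial guess in the range of $P_h$, the optimal discretization error has order $\varepsilon^{1/2}$ if only $P_hF$ is known, $\varepsilon^{3p/(2p+2)}$ if only $FP_h$ is known, and $\varepsilon^p$ if both are known. The earlier bound is $\varepsilon^{p/(p+1)}$. At $p=1/2$ the first two orders acquire logarithmic factors whose exact powers depend on the numerical range of the derivative. Variants of the projected Lavrentiev method with an adaptive parameter choice attain all these orders.

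**Index Terms**—Lavrentiev regularization, monotone operator, projection method, lower bound, numerical range, adaptive method.

## I. INTRODUCTION

Let $X$ be an infinite dimensional real Hilbert space and let $F:X\to X$ be monotone. We wish to recover a solution $\hat x$ of

$$F(x)=f\tag{1}$$

from an initial guess $x_0$ and data $f^\delta$ with $\|f-f^\delta\|\le\delta$. Fix an orthogonal projection $P=P_h$ with finite dimensional range $X_h$, and put $Q=I-P$. The projected Lavrentiev approximation $x_\alpha^{h,\delta}\in X_h$ solves

$$P[F(x)+\alpha(x-x_0)]=Pf^\delta .\tag{2}$$

The discretization is described by two numbers $\varepsilon=\varepsilon_h$ and $b=b_h$ such that

$$\|F'(x)Q\|\le\varepsilon\quad(x\in X),\qquad \|Qx_0\|\le b.\tag{3}$$

Lavrentiev regularization without discretization was analysed in [2]. In [1], George and Pareth solve (2) by a two step Newton method. Under the source condition $x_0-\hat x=\varphi(F'(\hat x))v$ they state the error bound $O(\psi^{-1}(\delta+\varepsilon))$, where $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$. For $\varphi(\lambda)=\lambda^p$ its discretization term is $\varepsilon^{p/(p+1)}$. We ask how far this term can be reduced.

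For linear problems whose source condition involves a self-adjoint operator, the smaller term $\varepsilon^p$ is classical [3], [4]. It rests on the inequality $\|Q|A|^p\|\le\|AQ\|^p$, $0<p\le1$. The Galerkin method for linear accretive Volterra equations was studied in [5]. In the setting of [1], however, $F'(\hat x)$ need not be self-adjoint, and (3) concerns $F'(\hat x)Q$ rather than $QF'(\hat x)$.

We show that the answer then depends on which parts of $F$ a method may use. Suppose that the numerical range of $F'(\hat x)$ lies in the sector $|\arg z|\le\theta$, where $0<\theta\le\pi/2$. The value $\theta=\pi/2$ is always admissible. Define

$$\omega=\sqrt\varepsilon\left(\int_\varepsilon^1\Big(\frac{\varphi(t)}{\sqrt t}\Big)^{\pi/\theta}\frac{dt}{t}\right)^{\theta/\pi}.\tag{4}$$

Let $E_{PFP}$, $E_{PF}$, $E_{FP}$ and $E_{PF,FP}$ be the smallest worst-case errors of arbitrary methods that know $F$ only through the indicated compositions. Under Assumptions 1 and 2 below, and for $\dim X_h\ge\ln(1/\varepsilon)$, we prove

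$$\begin{aligned}
E_{PFP}&\asymp\psi^{-1}(\delta+\varepsilon b)+\omega,&\qquad E_{PF}&\asymp\psi^{-1}(\delta)+\omega,\\
E_{FP}&\asymp\psi^{-1}(\delta+\varepsilon b+\varepsilon\omega),& E_{PF,FP}&\asymp\psi^{-1}(\delta)+\varphi(\varepsilon).
\end{aligned}\tag{5}$$

For $\varphi(\lambda)=\lambda^p$ and $b=0$, each error has the order of $\delta^{p/(p+1)}$ plus the following term.

| Known part of $F$ | $0<p<1/2$ | $p=1/2$ | $1/2<p\le1$ |
|---|---|---|---|
| $PFP$, or $PF$ | $\varepsilon^p$ | $\varepsilon^{1/2}\ln^{\theta/\pi}(1/\varepsilon)$ | $\varepsilon^{1/2}$ |
| $FP$ | $\varepsilon^p$ | $\varepsilon^{1/2}\ln^{\theta/(3\pi)}(1/\varepsilon)$ | $\varepsilon^{3p/(2p+2)}$ |
| $PF$ and $FP$ | $\varepsilon^p$ | $\varepsilon^{1/2}$ | $\varepsilon^p$ |

In this case the term $\varepsilon^{p/(p+1)}$ of [1] can be improved for every $p<1$. For $p=1$ no method based on the projected equation improves it, but one further linear solve that uses $FP$ reduces it from $\varepsilon^{1/2}$ to $\varepsilon^{3/4}$.

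The special role of the exponent $1/2$ goes back to Kato [6] and to McIntosh's counterexample [7]. In regularization theory it was found for adjoint source conditions, without discretization, by Plato, Mathé and Hofmann [8] and by Neubauer [9]. The idea of gaining accuracy from $FP$, or from both $FP$ and $PF$, is due to Sloan [10] and Kulkarni [11] for equations of the second kind. To our knowledge, the modulus (4) and the matching bounds (5) have not appeared in the literature on discretized ill-posed equations.

Section II introduces the methods. Section III proves the upper bounds and treats the choice of $\alpha$, and Section IV proves the lower bounds. Section V states the algorithm, Section VI gives an example, and Section VII concludes.

## II. THE METHOD AND ITS CONVERGENCE

We say that a bounded linear operator *has angle* $\theta$ if the numerical range of its complexification lies in $\Sigma_\theta=\{z:|\arg z|\le\theta\}\cup\{0\}$. This property is preserved by sums and by congruences $A\mapsto D^*AD$. The operator $cI+L$ has it whenever $\|L\|\le c\sin\theta$. Having angle $\pi/2$ means being monotone, and then

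$$\|t(A+t)^{-1}\|\le1,\qquad\|A(A+t)^{-1}\|\le1\qquad(t>0).\tag{6}$$

**Assumption 1:** (cf. [1]) The operator $F:X\to X$ is monotone and Fréchet differentiable, with $\|F'(x)\|\le1$. For all $x,u,v\in X$ there is $\Phi(x,u,v)\in X$ with
$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad\|\Phi(x,u,v)\|\le k_0\|v\|\|x-u\|.$$
Moreover (3) holds, and $0<\varepsilon\le1/8$, $0\le b\le1$, $0\le\delta\le1/2$.

**Assumption 2:** The operator $F'(\hat x)$ has angle $\theta\in(0,\pi/2]$, and $x_0-\hat x=\varphi(F'(\hat x))v$ with $\|v\|\le1$. Here
$$\varphi(\lambda)=c_\varphi\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,d\mu(t),\qquad\varphi(1)=1,\tag{7}$$
with $c_\varphi\ge0$ and a nonnegative measure $\mu$.

The functions (7) are the normalized operator monotone functions vanishing at zero [12]. They include $\lambda^p$ for $0<p\le1$ and $\ln2/\ln(1+1/\lambda)$. We use this class because (7) defines $\varphi(A)$ for every bounded monotone $A$, self-adjoint or not.

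Throughout, $C$ and the constants in $\asymp$ depend at most on $\theta$ and $k_0$. We put $r=\pi/\theta\ge2$.

The function $\varphi$ is increasing and concave. Since $|z+t|\ge(|z|+t)/\sqrt2$ for $\operatorname{Re}z>0$, we have for such $z$
$$|\varphi(z)|\le\sqrt2\,\varphi(|z|)\le\sqrt2\,\varphi(\lambda)\max\{1,|z|/\lambda\}\qquad(\lambda>0).\tag{8}$$
From (6), (7) and $\min\{1,s/t\}\le2s/(s+t)$ we obtain, for monotone $A$,
$$\|\varphi(A)\|\le2\varphi(\|A\|),\qquad\|\alpha(A+\alpha)^{-1}\varphi(A)\|\le2\varphi(\alpha).\tag{9}$$
In particular $\rho:=\|x_0-\hat x\|\le2$. Restricting the integral in (4) to $[\varepsilon,4\varepsilon]$ for the lower bound, and using $\varphi\le1$ on $(0,1]$ for the upper bound, gives
$$\tfrac12\varphi(\varepsilon)\le\omega\le1.\tag{10}$$
We have $\psi^{-1}(\alpha\varphi(\alpha))=\varphi(\alpha)$, and we set $\psi^{-1}(0)=0$. This function is increasing, and it is subadditive because $\psi^{-1}(s)/s$ decreases.

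By Assumption 1, $F'$ is Lipschitz continuous. Hence $F(x)-F(u)=M(x-u)$, where the *mean derivative* $M=\int_0^1F'(u+t(x-u))\,dt$ is monotone and satisfies $\|MQ\|\le\varepsilon$.

### A. Projection Method

Choose $\Pi\in\{P,I\}$, $A_0\in\{0,F'(Px_0)\}$ and $\alpha\ge6\varepsilon$. Put
$$W=(A_0+\alpha)X_h,\qquad S=\alpha(A_0+\alpha)^{-1}.$$
Then $\dim W=\dim X_h$, and $QS$ vanishes on $W$. We seek $z_\alpha\in x_0+W$ with
$$G(z_\alpha)=0,\qquad G(x):=P[F(\Pi x)+\alpha(x-x_0)-f^\delta].\tag{11}$$

The space $W$ depends only on $A_0P$, and $F'(Px_0)P$ is the derivative of $FP$ at $x_0$. The four choices therefore use the following information.

| | $A_0=0$ | $A_0=F'(Px_0)$ |
|---|---|---|
| $\Pi=P$ | $PFP$ | $FP$ |
| $\Pi=I$ | $PF$ | $PF$ and $FP$ |

For $\Pi=P$, the element $Pz_\alpha$ solves (2), and
$$z_\alpha=x_\alpha^{h,\delta}+Qx_0+QA_0(PA_0P+\alpha)^{-1}(x_\alpha^{h,\delta}-Px_0).\tag{12}$$
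With $A_0=0$ this is the approximation of [1] plus $Qx_0$. That correction is needed: if $\hat x=x_0$, every element of $X_h$ has error at least $\|Qx_0\|$.

Following [1], we solve (11) by the two step iteration, started at $x_0$,
$$y_m=x_m-G'(x_m)^{-1}G(x_m),\qquad x_{m+1}=y_m-G'(y_m)^{-1}G(y_m).\tag{13}$$
Here $G'(x)=P(F'(\Pi x)\Pi+\alpha)$ is regarded as a map from $W$ to $X_h$.

**Lemma 1:** Let $M$ be bounded, linear and monotone, with $\|MQ\|\le\varepsilon$. For every $w\in X$,

(a) $\|w\|\le\frac3\alpha\|P(M+\alpha)w\|+2\|QSw\|$,

(b) $\|w\|\le\frac6\alpha\|P(M\Pi+\alpha)w\|+4\|QSw\|$.

**Proof.** Let $S_M=\alpha(M+\alpha)^{-1}$. Then $\|(I-S_M)Q\|=\|(M+\alpha)^{-1}MQ\|\le\varepsilon/\alpha$, and the same bound holds for $S$. Both operators are contractions, so $\|(I-SS_M)Q\|\le2\varepsilon/\alpha\le1/2$. Write $w=S_Mg$. Then
$$\tfrac12\|Qg\|\le\|QSS_MQg\|\le\|QSw\|+\|Pg\|.$$
Together with $\|w\|\le\|Pg\|+\|Qg\|$, this proves (a). Part (b) follows because $\frac3\alpha\|M(I-\Pi)w\|\le\frac12\|w\|$. ∎

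**THEOREM 1:** Under Assumption 1, equation (11) has a unique solution, and
$$\|x-z_\alpha\|\le6\|G(x)\|/\alpha\qquad(x\in x_0+W).\tag{14}$$
Let $\gamma=12\rho+6(\delta+\varepsilon b)/\alpha$. If $6k_0\gamma<1$, then (13) converges and
$$\|x_m-z_\alpha\|\le\gamma(6k_0\gamma)^{4^m-1}\qquad(m\ge1).$$

**Proof.** Lemma 1(b), applied to a mean derivative, gives $\|x-u\|\le6\|G(x)-G(u)\|/\alpha$ on $x_0+W$. Thus $G$ is injective there and has closed range. The same lemma shows that each $G'(x)$ is invertible, so the range is also open in $X_h$. This proves existence, uniqueness and (14).

Let $M=F'(\Pi x)$, $g\in X$ and $w=G'(x)^{-1}PMg$. Then
$$P(M\Pi+\alpha)(w-g)=PM(I-\Pi)g-\alpha Pg,\qquad QS(w-g)=-QSg.$$
Lemma 1(b) gives $\|w-g\|\le11\|g\|$, so $\|w\|\le12\|g\|$. By Assumption 1,
$$\|G'(x)^{-1}(G'(u)-G'(x))\|\le12k_0\|u-x\|.$$
Integrating along the segment from $x$ to $z_\alpha$, we see that a Newton step from $x$ has error at most $6k_0\|x-z_\alpha\|^2$.

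It remains to show $\|x_0-z_\alpha\|\le\gamma$. For the mean derivative $M$ between $\Pi z_\alpha$ and $\Pi\hat x$,
$$P(M\Pi+\alpha)(z_\alpha-\hat x)=P[f^\delta-F(\Pi\hat x)+\alpha(x_0-\hat x)].$$
The right side has norm at most $\delta+\varepsilon(b+\rho)+\alpha\rho$, and $\|QS(z_\alpha-\hat x)\|\le\rho$. Lemma 1(b) gives $\|z_\alpha-\hat x\|\le\gamma-\rho$, as required. ∎

## III. ERROR BOUNDS UNDER SOURCE CONDITIONS

No smallness of $k_0$ is needed in this section. Let $x_\alpha$ solve $F(x)+\alpha(x-x_0)=f$. It exists by the Minty–Browder theorem. The first estimate of the next lemma is of a standard type (cf. [2]).

**Lemma 2:** Under Assumptions 1 and 2,
$$\|x_\alpha-\hat x\|\le C\varphi(\alpha),\qquad\|\alpha(F'(Px_0)+\alpha)^{-1}(x_0-\hat x)\|\le C\varphi(\alpha).$$

**Proof.** Put $A=F'(\hat x)$, $d=x_0-\hat x$ and $y=\alpha(A+\alpha)^{-1}d$. By (9), $\|y\|\le2\varphi(\alpha)$. Assumption 1 and (6) give
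$$\|(F'(u)+\alpha)^{-1}(F'(x)-F'(u))\|\le k_0\|x-u\|.\tag{15}$$
For $0\le s\le1$ let $e(s)$ solve $F(\hat x+e)-f+\alpha e=s\alpha d$. Then $e(0)=0$ and $e(1)=x_\alpha-\hat x$, and monotonicity gives $\|e(s)-e(s')\|\le2|s-s'|$. By (15),
$$\|e(s)\|\le\|y\|+\tfrac12k_0\|e(s)\|^2.$$
If $k_0\|y\|<1/2$, this excludes $k_0\|e(s)\|=1$. By continuity $k_0\|e(1)\|<1$, and so $\|e(1)\|\le2\|y\|$. Otherwise $\|e(1)\|\le2\le4k_0\|y\|$.

For $M=F'(Px_0)$ we have $\alpha(M+\alpha)^{-1}d=y+(M+\alpha)^{-1}(A-M)y$. The second estimate follows from (15) and $\|\hat x-Px_0\|\le3$. ∎

The main task is to bound $\|Q\varphi(A)\|$. We use the theorem of Crouzeix and Palencia [13]: if $T$ is bounded and $g$ is holomorphic near the closure $\Omega$ of its numerical range, then
$$\|g(T)\|\le(1+\sqrt2)\max_\Omega|g|.\tag{16}$$

**Lemma 3:** Let $T$ have angle $\theta$ and a uniformly positive real part. Suppose that $\prod_{j=1}^n(T-\tau_j)=0$ with all $\tau_j>0$. Then $\|T\|\le5\tau$, where $\tau=(\sum_j\tau_j^{r/2})^{2/r}$.

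**Proof.** On $\Sigma_\theta\setminus\{0\}$ we have $\operatorname{Re}z^{r/2}\ge0$. The Blaschke factors
$$\beta_j(z)=\frac{z^{r/2}-\tau_j^{r/2}}{z^{r/2}+\tau_j^{r/2}}$$
are therefore holomorphic near this set, and on it $|\beta_j|\le1$ and $|1-\beta_j|\le2(\tau_j/|z|)^{r/2}$. Their product $\beta$ is a holomorphic multiple of $\prod_j(z-\tau_j)$, so $\beta(T)=0$. Thus $T=g(T)$ for $g(z)=z(1-\beta(z))$. Since $r\ge2$,
$$|g(z)|\le2|z|\min\{1,(\tau/|z|)^{r/2}\}\le2\tau.$$
Now apply (16). ∎

Put $\lambda_j=4^j\varepsilon/2$ for $j\ge0$, and let $n$ be the largest index with $\lambda_n\le1/4$. Then $n\ge1$ and $\lambda_n>1/16$. Let
$$a_j=\frac{\varphi(\lambda_j)}{\sqrt{\lambda_j}},\qquad\|a\|_r=\Big(\sum_{j=1}^na_j^r\Big)^{1/r}.$$
Split $[\varepsilon,1]$ into the intervals $[\lambda_j/2,2\lambda_j]$, $1\le j<n$, and $[\lambda_n/2,1]$. On the $j$th interval, $\varphi(t)/\sqrt t$ is within a factor $4$ of $a_j$. Hence
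$$\omega\asymp\sqrt\varepsilon\,\|a\|_r.\tag{17}$$

**Lemma 4:** Let $A$ have angle $\theta$, let $v_1,\dots,v_n\in X$, and put $u=\sum_{j=1}^n\varphi(\lambda_j)(A+\lambda_j)^{-1}v_j$. Then
$$\langle Au,u\rangle\le\frac{15}{\sin\theta}\|a\|_r^2\sum_j\|v_j\|^2.$$

**Proof.** The operator $K$ on $X^n$ with blocks
$$K_{ij}=\sqrt{\lambda_i\lambda_j}\,(A^*+\lambda_i)^{-1}A(A+\lambda_j)^{-1}$$
is a congruence of $A$, so it has angle $\theta$. By (6), $\|K_{ij}\|\le2^{j-i}$. Let $L$ be the part of $K$ with $j\le i$. Summing over its diagonals gives $\|L\|\le2$. For $c=3/\sin\theta$, the operator $cI-L$ therefore has angle $\theta$ and real part at least $I$.

Let $D=\operatorname{diag}(a_jI)$ and $T=D(K+cI-L)D$. Then $T$ has angle $\theta$ and a uniformly positive real part. It is block upper triangular with diagonal blocks $ca_j^2I$, so $\prod_j(T-ca_j^2)=0$. Lemma 3 gives $\|T\|\le5c\|a\|_r^2$. Finally, for $\mathbf v=(v_j)$ we have $\langle Au,u\rangle=\langle DKD\mathbf v,\mathbf v\rangle\le\langle T\mathbf v,\mathbf v\rangle$. ∎

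**THEOREM 2:** Let $\varphi$ be as in (7) and $0<\varepsilon\le1/8$. If $A$ has angle $\theta$, $\|A\|\le1$ and $\|AQ\|\le\varepsilon$, then $\|Q\varphi(A)\|\le C\omega$.

**Proof.** The operators $A_s=(1-s)A+s\varepsilon I$, $0<s<1$, satisfy the same hypotheses, and $\varphi(A_s)\to\varphi(A)$ as $s\to0$ by dominated convergence in (7). We may therefore assume that the closed numerical range of $A$ lies in $\Omega_0=\{z:\operatorname{Re}z>0,\ |z|\le1\}$.

In the right half plane, the function $\chi(z)=(1+3z)/(1+z)^3$ satisfies
$$|\chi(z)|\le3\min\{1,|z|^{-2}\},\qquad|1-\chi(z)|\le3\min\{1,|z|^2\}.$$
Put $\chi_j(z)=\chi(z/\lambda_j)$ for $0\le j<n$, and $\chi_n=1$. Let $\ell_j(z)=\min\{|z|/\lambda_j,\lambda_j/|z|\}$. Then $|\chi_j-\chi_{j-1}|\le C\ell_j^2$ on $\Omega_0$ for $1\le j\le n$; for $j=n$ this uses $\lambda_n>1/16$. By (8), the functions
$$g_j(z)=\frac{z+\lambda_j}{z}\,\big(\chi_j(z)-\chi_{j-1}(z)\big)\frac{\varphi(z)}{\varphi(\lambda_j)}$$
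satisfy $|g_j|\le C\ell_j$. Hence $\sum_j|g_j|\le C$ on $\Omega_0$.

Let $\|v\|\le1$ and $v_j=g_j(A)v$. By (16), $\|\sum_j\pm v_j\|\le C$ for every choice of signs. Averaging the square over all signs, as is usual for square function estimates, gives $\sum_j\|v_j\|^2\le C$. With $u$ as in Lemma 4, telescoping yields
$$\varphi(A)v=\chi_0(A)\varphi(A)v+Au.$$
By (8), (10) and (16), the first term has norm at most $C\varphi(\lambda_0)\le C\omega$.

For the second term, (6) gives $\|u\|\le\sum_ja_j\lambda_j^{-1/2}\|v_j\|\le C\varepsilon^{-1/2}\|a\|_r$. Let $q$ be a unit vector in the range of $Q$, so that $\|Aq\|\le\varepsilon$. The Cauchy–Schwarz inequality for the nonnegative operator $A+A^*$ and Lemma 4 give
$$|\langle Au,q\rangle|\le|\langle u,Aq\rangle|+2\langle Au,u\rangle^{1/2}\langle Aq,q\rangle^{1/2}\le C\sqrt\varepsilon\,\|a\|_r.$$
The result follows from (17). ∎

To treat the four methods together, set
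$$\delta_*=\begin{cases}\delta,&\Pi=I,\\ \delta+\varepsilon b+\varepsilon\omega,&\Pi=P,\end{cases}\qquad
\omega_*=\begin{cases}\omega&\text{for the choice }A_0=0,\\0&\text{for the choice }A_0=F'(Px_0).\end{cases}$$
We also use the computable quantity
$$\sigma(\alpha)=\frac3\alpha\big(\delta+\varepsilon\|(I-\Pi)z_\alpha\|\big).$$

**THEOREM 3:** Let Assumptions 1 and 2 hold. There is $C_1=C_1(\theta,k_0)$ such that, with $\Lambda(\alpha)=C_1(\varphi(\alpha)+\omega_*)$, every $\alpha\ge6\varepsilon$ satisfies
$$\|z_\alpha-\hat x\|\le\Lambda(\alpha)+\sigma(\alpha),\qquad\sigma(\alpha)\le\Lambda(\alpha)+C\delta_*/\alpha.\tag{18}$$

**Proof.** For the mean derivative $M$ between $z_\alpha$ and $x_\alpha$,
$$P(M+\alpha)(z_\alpha-x_\alpha)=P[f^\delta-f+F(z_\alpha)-F(\Pi z_\alpha)].$$
Also $QS(z_\alpha-x_\alpha)=QS(x_0-x_\alpha)$. Lemma 1(a) therefore gives
$$\|z_\alpha-\hat x\|\le\sigma(\alpha)+3\|x_\alpha-\hat x\|+2\|QS(x_0-\hat x)\|.$$
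The first inequality in (18) follows from Lemma 2 and, when $A_0=0$, from Theorem 2.

The second inequality is immediate for $\Pi=I$. For $\Pi=P$, Theorem 2 gives $\|Q\hat x\|\le b+C\omega$, and so
$$\sigma(\alpha)\le C\delta_*/\alpha+\tfrac12\|z_\alpha-\hat x\|\le C\delta_*/\alpha+\tfrac12\big(\Lambda(\alpha)+\sigma(\alpha)\big).$$
Rearranging completes the proof. ∎

### A. A priori choice of the parameter

Let $\alpha_*$ solve $\alpha_*\varphi(\alpha_*)=\delta_*$, and put $\bar\alpha=6(\varepsilon+\alpha_*)$. Since $\delta\le\delta_*<1$, we have $\delta\le\alpha_*\le1$. Let $R$ denote the right side in (5) that corresponds to the information used by the chosen method.

**THEOREM 4:** Under Assumptions 1 and 2, every $\alpha\in[\bar\alpha,2\bar\alpha]$ satisfies
$$\|z_\alpha-\hat x\|\le\Lambda(\alpha)+\sigma(\alpha)\le CR.$$

**Proof.** By (18) and the concavity of $\varphi$,
$$\Lambda(\alpha)+\sigma(\alpha)\le C\big(\psi^{-1}(\delta_*)+\varphi(\varepsilon)+\omega_*\big).$$
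Since $\psi^{-1}$ is increasing and subadditive, all four cases follow from
$$\tfrac12\varphi(\varepsilon)\le\psi^{-1}(\varepsilon\omega)\le2\omega.$$
The left inequality holds because $\varphi(\varepsilon)=\psi^{-1}(\varepsilon\varphi(\varepsilon))\le\psi^{-1}(2\varepsilon\omega)$ by (10). For the right one, write $\varepsilon\omega=t\varphi(t)$. If $t\le\varepsilon$, then $\varphi(t)\le2\omega$ by (10). If $t>\varepsilon$, then $\varphi(t)=\varepsilon\omega/t<\omega$. ∎

### B. An adaptive choice of the parameter

The function $\sigma$ need not be monotone. We therefore use the balancing principle [14] in the form due to Goldenshluger and Lepski [15]. Let $\alpha_i=6(\varepsilon+\delta)2^i$ for $0\le i\le l$, where $l$ is the first index with $\alpha_l\ge7$. Write $z_i=z_{\alpha_i}$ and $\sigma_i=\sigma(\alpha_i)$, and let $k$ minimize
$$J_i=\sigma_i+\max_{j\le i}\big(\|z_i-z_j\|-\sigma_i-\sigma_j\big)_+.\tag{19}$$
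This rule uses none of $\varphi$, $\theta$, $b$ and $k_0$.

**THEOREM 5:** Under Assumptions 1 and 2, $\|z_k-\hat x\|\le CR$.

**Proof.** The definition (19) gives $\|z_i-z_j\|\le J_i+J_j$ for all $i,j$. Since $\Lambda$ increases, (18) gives $J_i\le\sigma_i+2\Lambda(\alpha_i)$. Hence, for every $i$,
$$\|z_k-\hat x\|\le2J_i+\|z_i-\hat x\|\le5\Lambda(\alpha_i)+3\sigma_i.$$
As $\alpha_0\le\bar\alpha\le7$, some $\alpha_i$ lies in $[\bar\alpha,2\bar\alpha]$. Apply Theorem 4. ∎

## IV. LOWER BOUNDS

Fix $P,\varphi,\theta,k_0,\varepsilon,b,\delta$. A *problem* is a tuple $(F,\hat x,x_0,f^\delta)$ that satisfies Assumptions 1 and 2 and $\|F(\hat x)-f^\delta\|\le\delta$. Let $\mathcal I(F)$ be one of $PFP$, $PF$, $FP$, or the pair $(PF,FP)$. Define
$$E_{\mathcal I}=\inf_{\mathcal M}\ \sup_{\text{problems}}\ \|\mathcal M(\mathcal I(F),x_0,f^\delta)-\hat x\|,$$
where $\mathcal M$ ranges over all maps with values in $X$. A method may thus use the unprojected data, all the fixed parameters and unlimited computation.

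We first construct an operator that is extremal for Theorem 2. We use Kato's theorem [6] that $H^s$ has angle $s\pi/2$ whenever $H$ is monotone and $0<s\le1$. Put $\nu=\frac18\sin\theta$.

**Lemma 5:** There are a Euclidean space $Y$ of dimension $n+1$, an operator $B$ on $Y$, a unit vector $q$, and a vector $v$ with $\|v\|\le1/2$, such that $B-\frac\varepsilon8I$ has angle $\theta$ and
$$\|B\|\le\tfrac12,\qquad Bq=\tfrac\varepsilon2q,\qquad\langle\varphi(B)v,q\rangle=c_\theta\omega.$$
The constant $c_\theta\in(0,1]$ depends only on $\theta$.

**Proof.** *Step 1: a triangular matrix with a large first row.* Let $\kappa=2^{-r-1}$, $w_0=1$, and $w_j=\sqrt\kappa\,(a_j/\|a\|_r)^{r/2}$ for $1\le j\le n$. Let $H$ be the upper triangular matrix, indexed by $0,\dots,n$, with $H_{jj}=w_j^2$ and $H_{ij}=2w_iw_j$ for $i<j$. Since $\langle Hx,x\rangle=(\sum_jw_jx_j)^2$ for real $x$, the matrix $H$ is monotone. Hence $T=H^{2/r}$ has angle $\theta$. With $w=(w_1,\dots,w_n)^\top$, write
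$$H=\begin{pmatrix}1&2w^\top\\0&H_1\end{pmatrix},\qquad T=\begin{pmatrix}1&y^\top\\0&H_1^{2/r}\end{pmatrix}.$$
We have $\|w\|^2=\kappa$. The Frobenius norm gives $\|H_1\|\le2\kappa$, so $\|H_1^{2/r}\|\le1/2$ by (9). The identity $TH=HT$ gives
$$y^\top(I-H_1)=2w^\top(I-H_1^{2/r}),$$
and therefore $\|y\|\ge\sqrt\kappa/2$.

Let $D=\operatorname{diag}(w_j^{2/r})$. Then $D^{-1}TD^{-1}=I+N$ has angle $\theta$, and $N$ is strictly upper triangular. Testing its monotonicity on sums and differences of coordinate vectors gives $|N_{ij}|\le2$. For $j\ge1$ we have $N_{0j}=y_jw_j^{-2/r}$ and $w_j^{2/r}\le a_j/\|a\|_r$. Thus
$$Z:=\Big(\sum_{j=1}^na_j^2N_{0j}^2\Big)^{1/2}\ge\tfrac12\sqrt\kappa\,\|a\|_r.\tag{20}$$

*Step 2: the operator.* Define a symmetric matrix $\Gamma$ by $\Gamma_{jj}=1$ and $\Gamma_{ij}=\nu2^{i-j}N_{ij}$ for $i<j$. Then $\|\Gamma-I\|\le4\nu\le1/2$, so $\Gamma$ is the Gram matrix of a basis $u_0,\dots,u_n$ of a Euclidean space $Y$. Put $Bu_j=\lambda_ju_j$ and $q=u_0$. Then $Bq=\frac\varepsilon2q$ and $\|B\|\le\sqrt3\lambda_n<1/2$.

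For $x=\sum_j\lambda_j^{-1/2}c_ju_j$ with $c\in\mathbb C^{n+1}$,
$$\langle Bx,x\rangle=\sum_{i,j}2^{j-i}\Gamma_{ij}c_j\bar c_i=\langle(I+\nu N+\nu L)c,c\rangle.$$
Here $L$ is strictly lower triangular with entries $L_{ij}=4^{j-i}N_{ji}$, so $\|L\|\le2/3$. Write
$$I+\nu N+\nu L=\nu(I+N)+(\tfrac12I+\nu L)+(\tfrac12-\nu)I.$$
The first two summands have angle $\theta$. Moreover,
$$\frac\varepsilon8\|x\|^2\le\frac\varepsilon8\cdot\frac{3}{2\lambda_0}\|c\|^2=\frac38\|c\|^2\le(\tfrac12-\nu)\|c\|^2.$$
Hence $B-\frac\varepsilon8I$ has angle $\theta$.

*Step 3: the source element.* Let $v=(3Z)^{-1}\sum_{j=1}^na_jN_{0j}u_j$. Then $\|v\|\le\frac13\sqrt{3/2}<1/2$. Since $2^{-j}\varphi(\lambda_j)=\sqrt{\lambda_0}\,a_j$,
$$\langle\varphi(B)v,q\rangle=\tfrac13\nu\sqrt{\lambda_0}\,Z.$$
By (17) and (20), this is at least $c_\theta\omega$ for some $c_\theta\in(0,1]$. Shrinking $v$ gives equality. ∎

We can now prove the main result.

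**THEOREM 6:** For the class of problems defined by Assumptions 1 and 2, the four upper bounds in (5) hold and are attained by (11) with the rule (19). If $\dim X_h\ge\ln(1/\varepsilon)$, the four lower bounds hold as well, even when $F$ is restricted to affine maps. The constants depend only on $\theta$ and $k_0$.

**Proof.** The upper bounds are Theorem 5. For the lower bounds we use the usual two point argument: if two problems give a method the same input, its error on one of them is at least half the distance between their solutions. All maps below are affine, so we may take $\Phi=0$ in Assumption 1.

We have $n+1\le\log_4(2/\varepsilon)\le\ln(1/\varepsilon)$. Hence we can embed the space $Y$ of Lemma 5 isometrically in $X$ so that $q\perp X_h$ and $Y\cap q^\perp\subset X_h$, and still choose a unit vector $e\in X_h$ orthogonal to $Y$. Extend $B$ by zero on $Y^\perp$. Then $BQ=\frac\varepsilon2\langle\cdot,q\rangle q$, and so $PBQ=0$. Unless stated otherwise, $x_0=0$ and the data are exact.

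*(i) All four errors are at least $\psi^{-1}(\delta)$.* For $\delta>0$, choose $t\le1$ with $t\varphi(t)=\delta$. Take $F(x)=t\langle x,e\rangle e$, $\hat x_\pm=\pm\varphi(t)e$ and $f^\delta=0$. These are two problems with the same input.

*(ii) All four errors are at least $\varphi(\varepsilon)/8$.* For $j=1,2$ take
$$F_j(x)=\frac\varepsilon j\langle x,q\rangle q,\qquad\hat x_j=\frac j4\varphi(\varepsilon)q.$$
The source conditions hold because $\varphi(\varepsilon/2)\ge\varphi(\varepsilon)/2$. The data agree, and $PF_j=F_jP=0$.

*(iii) $E_{PF}\ge c_\theta\omega$.* Let $U=P-Q$, an orthogonal reflection. Put
$$B_+=B,\qquad B_-=UBU,\qquad\hat x_+=\varphi(B)v,\qquad\hat x_-=U\hat x_+=\varphi(B_-)Uv.$$
The maps $F_\pm(x)=B_\pm(x-\hat x_\pm)$ define two problems with data $0$. Since $PB_\pm=PBP$ and $P\hat x_+=P\hat x_-$, we have $PF_+=PF_-$. On the other hand,
$$\|\hat x_+-\hat x_-\|=2\|Q\hat x_+\|=2c_\theta\omega.$$

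*(iv) $E_{FP}\ge\nu c_\theta\psi^{-1}(\varepsilon b+\varepsilon\omega)$.* Define $s$ by $s\varphi(s)=\varepsilon(b+\omega)$. By (10) and concavity,
$$\tfrac\varepsilon2\varphi(\tfrac\varepsilon2)\le s\varphi(s)\le\tfrac14\le\tfrac12\varphi(\tfrac12),$$
so $\varepsilon/2\le s\le1/2$. Put
$$A_\pm=B+s\langle\cdot,e\rangle e\pm\nu\varepsilon\langle\cdot,q\rangle e.$$
These operators vanish on the orthogonal complement of $Y\oplus\mathbb Re$. On $Y\oplus\mathbb Re$ they are the sum of $(B\oplus s)-\frac\varepsilon8I$ and $\frac\varepsilon8I\pm\nu\varepsilon\langle\cdot,q\rangle e$, both of which have angle $\theta$. So $A_\pm$ have angle $\theta$. Also
$$\|A_\pm\|\le1,\qquad\|A_\pm Q\|\le\varepsilon,\qquad A_+P=A_-P.$$

Take $F_\pm=A_\pm$, $x_0=bq$ and
$$\hat x_\pm=bq+\varphi(B)v\mp\xi e,\qquad\xi=\nu\varepsilon(b+c_\theta\omega)/s.$$
Then $\nu c_\theta\varphi(s)\le\xi\le\varphi(s)/8$. The $e$-component of $A_\pm\hat x_\pm$ vanishes, so both problems have the data $B(bq+\varphi(B)v)$.

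It remains to check the source condition. Solving the triangular system for the resolvent gives
$$A_\pm(A_\pm+t)^{-1}v=B(B+t)^{-1}v\pm\frac{\nu\varepsilon}{s+t}\langle t(B+t)^{-1}v,q\rangle e.$$
By (6) and (7), $\varphi(A_\pm)v=\varphi(B)v\pm\zeta e$ with
$$|\zeta|\le\nu\varepsilon\|v\|\Big(c_\varphi+\int\frac{d\mu(t)}{s+t}\Big)=\nu\varepsilon\|v\|\frac{\varphi(s)}s\le\frac{\varphi(s)}8.$$
Since $\varphi(A_\pm)e=\varphi(s)e$,
$$\hat x_\pm-x_0=\varphi(A_\pm)\Big[v\mp\frac{\xi+\zeta}{\varphi(s)}e\Big].$$
The vector in brackets has norm at most $3/4$, so both problems are admissible. Their solutions are $2\xi$ apart, which proves (iv).

Now (i) and (ii) give the lower bound for $E_{PF,FP}$, and (i) and (iii) give that for $E_{PF}$. The bound for $E_{FP}$ follows from (i), (iv) and subadditivity. The remaining bound follows from $E_{PFP}\ge\max\{E_{PF},E_{FP}\}$. ∎

**Remark:** The lower bounds do not rely on non-uniqueness. Each pair above acts on a finite dimensional subspace that reduces $P$, and is injective there. If $X$ is separable, add to both operators the same injective, compact, nonnegative self-adjoint operator of norm at most $\varepsilon$ on the orthogonal complement. The equations become uniquely solvable and ill-posed, and the proof is unchanged.

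## V. IMPLEMENTATION OF ADAPTIVE CHOICE RULE

Choose $\Pi$ and $A_0$ according to the available information.

### A. Algorithm

1. Form the parameters $\alpha_i=6(\varepsilon+\delta)2^i$, $0\le i\le l$.
2. For each $i$, run (13) until $\|G(x_m)\|\le\varepsilon\alpha_i$, and use this iterate in place of $z_i$.
3. Compute $\sigma_i$ and $J_i$ from these iterates.
4. Return the iterate with the smallest $J_i$.

On this grid $\gamma\le12\rho+1$. By Theorem 1, step 2 therefore terminates if $6k_0(12\rho+1)<1$. By (14), stopping early changes $z_i$ by at most $6\varepsilon$ and $\sigma_i$ by at most $3\varepsilon$. Since $\varepsilon\le\varphi(\alpha_i)$, the inequalities (18) persist with a larger $C_1$. Hence Theorem 5 also holds for the output of the algorithm.

## VI. AN EXAMPLE

The square root barrier already occurs for one fixed equation with natural subspaces. Let $X=L^2(0,1)$ and
$$F(x)(t)=(Vx)(t)=\int_0^tx(s)\,ds.$$
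This operator is monotone, since $\langle Vx,x\rangle=\frac12(\int_0^1x)^2$. Put $s_j=(j-\frac12)\pi$ and $e_j(t)=\sqrt2\cos s_jt$. Then $Ve_j=s_j^{-1}\sqrt2\sin s_jt$, which is the singular value decomposition of $V$.

Let $X_h=\operatorname{span}\{e_1,\dots,e_m\}$ with $m\ge3$. Then $\varepsilon=1/s_{m+1}$, the smallest possible value in dimension $m$. Take $x_0=0$ and $\hat x(t)=t=(V1)(t)$. Assumptions 1 and 2 hold with $\varphi(\lambda)=\lambda$, $\theta=\pi/2$ and $k_0=b=0$.

Integration by parts gives $\langle\hat x,e_j\rangle=\sqrt2\,\big((-1)^{j-1}s_j^{-1}-s_j^{-2}\big)$, and hence
$$\|Q\hat x\|\sim\frac{\sqrt2}{\pi\sqrt m}\qquad(m\to\infty).$$
The solution of (2) lies in $X_h$, so it has at least this error for every $\alpha$, even with exact data.

With $A_0=V$, Theorem 5 gives the error $O(\delta^{1/2}+m^{-3/4})$ for the post-processed solution (12), and $O(\delta^{1/2}+m^{-1})$ for $\Pi=I$. To reach accuracy $O(\delta^{1/2})$, equation (2) thus needs at least of order $\delta^{-1}$ unknowns. The two modified methods need only $O(\delta^{-2/3})$ and $O(\delta^{-1/2})$ unknowns.

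## VII. CONCLUSION

Under Assumptions 1 and 2, and for $\dim X_h\ge\ln(1/\varepsilon)$, formula (5) determines up to constants how far the error bound of [1] can be improved for each of four kinds of information. One family of projection methods attains all four orders without knowing the source function or the angle. The lower bounds are worst-case statements for each fixed discretization, and their extremal operators depend on $\varepsilon$. We do not claim that the constants are uniform as $\theta\to0$.

## REFERENCES

[1] S. George and S. Pareth, "An application of Newton type iterative method for Lavrentiev regularization for ill-posed equations: Finite dimensional realization," *IAENG Int. J. Appl. Math.*, vol. 42, no. 3, pp. 164–170, 2012.

[2] U. Tautenhahn, "On the method of Lavrentiev regularization for nonlinear ill-posed problems," *Inverse Problems*, vol. 18, pp. 191–207, 2002.

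[3] R. Plato and G. Vainikko, "On the regularization of projection methods for solving ill-posed problems," *Numer. Math.*, vol. 57, pp. 63–79, 1990.

[4] U. Hämarik, "On the parameter choice in the regularized Ritz–Galerkin method," *Proc. Estonian Acad. Sci. Phys. Math.*, vol. 42, pp. 133–143, 1993.

[5] R. Plato, "The Galerkin scheme for Lavrentiev's m-times iterated method to solve linear accretive Volterra integral equations of the first kind," *BIT*, vol. 37, pp. 404–423, 1997.

[6] T. Kato, "Fractional powers of dissipative operators," *J. Math. Soc. Japan*, vol. 13, pp. 246–274, 1961.

[7] A. McIntosh, "On the comparability of $A^{1/2}$ and $A^{*1/2}$," *Proc. Amer. Math. Soc.*, vol. 32, pp. 430–434, 1972.

[8] R. Plato, P. Mathé and B. Hofmann, "Optimal rates for Lavrentiev regularization with adjoint source conditions," *Math. Comp.*, vol. 87, pp. 785–801, 2018.

[9] A. Neubauer, "A note on optimal rates for Lavrentiev regularization with adjoint source conditions," *Electron. Trans. Numer. Anal.*, vol. 45, pp. 420–423, 2016.

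[10] I. H. Sloan, "Improvement by iteration for compact operator equations," *Math. Comp.*, vol. 30, pp. 758–764, 1976.

[11] R. P. Kulkarni, "A superconvergence result for solutions of compact operator equations," *Bull. Austral. Math. Soc.*, vol. 68, pp. 517–528, 2003.

[12] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[13] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 649–655, 2017.

[14] S. Pereverzev and E. Schock, "On the adaptive selection of the parameter in regularization of ill-posed problems," *SIAM J. Numer. Anal.*, vol. 43, pp. 2060–2076, 2005.

[15] A. Goldenshluger and O. Lepski, "Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality," *Ann. Statist.*, vol. 39, pp. 1608–1632, 2011.
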